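\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathcal R}
\newcommand{\NN}{\mathcal N}
\newcommand{\VV}{\mathcal V}

\title{Sharp Minimax Rates for Heat Kernel Spectral Algorithms on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression on a closed $m$-dimensional manifold when the target lies in the $\beta$-power of the reproducing kernel Hilbert space of a heat kernel and the error is measured in the $\gamma$-power norm. For uniform inputs, Xia and Shi bounded the squared error of spectral algorithms by $((\log n)^{m/2}/n)^{1-\gamma/\beta}$ and left the optimal rate open for $\gamma>0$. We determine this rate on every manifold and show that spectral algorithms attain it. It is always faster than their bound. The factor $(\log n)^{m/2}$ is replaced by a local count of Laplace eigenvalues, which is at most of order $(\log n)^{(m-1)/2}$, has average order $(\log n)^{m/2-1}$, and oscillates on spheres. For the squared $C^k$ error we improve $n^{-1+\varepsilon}$ to the minimax rate $(\log n)^{m/2+k}\log\log n/n$. Finally, the exponent $1-\gamma/\beta$ persists on the whole manifold for every input distribution that is not singular to the volume. The loss is at most $e^{C\sqrt{\log n}}$, and a loss of this form occurs whenever the inputs avoid an open set.
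\end{abstract}

\section{Introduction}

Let $D=\{(x_i,y_i)\}_{i=1}^n$ consist of independent observations from a distribution $P$ on $\M\times\mathbb R$, and let $\nu$ be the law of the inputs. Least squares regression seeks to recover $f^*(x)=\E[y\mid x]$ from $D$. Spectral algorithms do this by applying a filter to the eigenvalues of a kernel matrix \cite{BPR}. Kernel ridge regression, gradient flow and principal component regression are examples. When the kernel eigenvalues decay polynomially, optimal rates are known in a scale of norms, including cases where $f^*$ lies outside the reproducing kernel Hilbert space (RKHS) \cite{FS,ZLL}.

If the inputs lie on a compact manifold $\M$ of dimension $m$, the heat kernel is a natural choice, and its eigenvalues decay faster than any power. Nearly parametric $L^2$ rates for such kernels appear in \cite{DFH,MRD}. Xia and Shi \cite{XS} treated the stronger power norms $\|\cdot\|_\gamma$. For uniform $\nu$, $\|f^*\|_\beta\le R$ and $0\le\gamma<\beta\le1$, their main theorem gives
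\begin{equation}\label{old}
\|f_{D,\lambda}-f^*\|_\gamma^2\lesssim\Big(\frac{(\log n)^{m/2}}n\Big)^{\theta},\qquad \theta:=1-\frac\gamma\beta .
\end{equation}
Their lower bound matches \eqref{old} for $\gamma=0$. For $\gamma>0$ it differs by a power of $n$, and they ask for this gap to be closed.

To our knowledge the question has remained open. Later work such as \cite{XJS,HHS} concerns kernels estimated from the data. The minimax theory of \cite{BM} for irregular spectra excludes exponential decay. The closest sharp result we know is \cite{ZWL}, which treats a related inverse problem with eigenvalues comparable to $e^{-rj}$. That hypothesis excludes the clusters and gaps that occur in Laplace spectra.

Our first contribution answers the question of \cite{XS}. On every closed manifold, and for every input density bounded above and below, the minimax risk has order $(d_n/n)^\theta$, where $d_n$ is defined from the Laplace spectrum in \eqref{dn}. Every admissible spectral algorithm attains this rate once the empirical eigenvalues below $\lambda$ are discarded. For $\gamma>0$ we prove
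\[
e^{-C\sqrt{\log n}}\le d_n\le C(\log n)^{(m-1)/2},
\]
and spheres exhibit both extremes. On flat tori with $m\ge5$ we have $d_n\asymp(\log n)^{m/2-1}$. Thus the power of $n$ in \eqref{old} is correct, but for $\gamma>0$ the bound is not sharp on any manifold, and the true rate is not determined by the dimension.

Our second contribution concerns derivatives. The squared $C^k$ error is bounded in \cite{XS} by $n^{-1+\varepsilon}$. We show that spectral algorithms achieve $(\log n)^{m/2+k}\log\log n/n$, and that this is optimal. An iterated logarithm of this kind is familiar from uniform estimation of analytic functions of one variable \cite{GLT}.

Our third contribution allows inputs that do not cover the manifold. If $\nu$ has a nonzero absolutely continuous part, the same algorithms recover $f^*$ on all of $\M$ with squared error $e^{C\sqrt{\log n}}n^{-\theta}$. Apart from the value of $C$, this cannot be improved for any such $\nu$ whose support is not $\M$. The upper bound uses the Lebeau--Robbiano spectral inequality \cite{LR,JL} in the form proved by Burq and Moyano \cite{BuM}. Deterministic stability estimates of a similar nature are given in \cite{BuM,Vo}.

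Several of our tools are classical. The concentration argument follows \cite{FS}. The reduction to hyperrectangles and the optimal linear filter come from the Gaussian sequence model \cite{DLM,Pin}, in which the backward heat equation on the circle was studied in \cite{GK}. An abstract variational description of minimax risks over ellipsoids under random design is given in \cite{PWX}. Our upper bounds rest on comparing the empirical and population operators at a level far below $\lambda$, so that the variance can be computed one eigenvalue at a time.

Section \ref{s2} fixes notation and Section \ref{s3} states the results. The upper bounds are proved in Section \ref{s4}, and the lower bounds and the estimates of $d_n$ in Section \ref{s5}.

\section{Preliminaries}\label{s2}

Throughout, $\M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $m\ge1$, and $\mu$ is its normalized volume. Let $\{\varphi_j\}$ be an orthonormal basis of $L^2(\mu)$ consisting of eigenfunctions of $\Delta=-\mathrm{div}\nabla$, with eigenvalues $0=\ell_1\le\ell_2\le\cdots$. Write $E_\Lambda=\mathrm{span}\{\varphi_j:\ell_j\le\Lambda\}$, let $\Pi_\Lambda$ be the orthogonal projection onto $E_\Lambda$, and put $N(\Lambda)=\dim E_\Lambda$. The sharp Weyl law \cite{Hor} states that
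\begin{equation}\label{weyl}
N(\Lambda)=c_\M\Lambda^{m/2}+O(\Lambda^{(m-1)/2}),\qquad c_\M=\frac{\mathrm{vol}\,\M}{(4\pi)^{m/2}\,\Gamma(1+m/2)} .
\end{equation}
It implies that, for some $C$, every interval $[\Lambda-C\sqrt\Lambda,\Lambda]$ with $\Lambda\ge1$ contains an eigenvalue. It also implies that
\begin{equation}\label{window}
\#\{j:\Lambda\le\ell_j\le\Lambda+1\}\le C(1+\Lambda)^a\qquad(\Lambda\ge0)
\end{equation}
holds with $a=(m-1)/2$. Whenever \eqref{window} holds with some $a\ge0$, summation over unit intervals gives
\begin{equation}\label{local}
\sum_je^{-c|\ell_j-\Lambda|}\le C_c\Lambda^a\qquad(c>0,\ \Lambda\ge1).
\end{equation}

Fix $t>0$ and set $s_j=e^{-t\ell_j}\in(0,1]$. The heat kernel relative to $\mu$ is $H(x,z)=\sum_js_j\varphi_j(x)\varphi_j(z)$. We write $H_x=H(x,\cdot)$ and $\kappa^2=\sup_xH(x,x)$. For $\alpha\ge0$ the power space $\HH^\alpha$ is defined by the norm
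\[
\|f\|_\alpha^2=\sum_js_j^{-\alpha}\langle f,\varphi_j\rangle_{L^2(\mu)}^2 .
\]
Thus $\HH^0=L^2(\mu)$, and $\HH=\HH^1$ is the RKHS of $H$. Its inner product is denoted by $\langle\cdot,\cdot\rangle$. The kernel and the norms agree with those of \cite{XS} up to powers of $\mathrm{vol}\,\M$. They do not depend on $\nu$.

The $C^k$ norm is the largest absolute value of a partial derivative of order at most $k$, in a fixed finite cover by closed coordinate cubes. With $\|f\|_{W^q}=\|(1+\Delta)^{q/2}f\|_0$, the Gagliardo--Nirenberg inequality reads
\begin{equation}\label{GN}
\|f\|_{C^k}\le C\|f\|_{W^q}^{\vartheta}\|f\|_0^{1-\vartheta},\qquad q=k+m,\quad\vartheta=\frac{k+m/2}{q}.
\end{equation}
For $\alpha>0$ and $\Lambda\ge1$ we have $1+\ell\le2\Lambda(1+(\ell-\Lambda)_+)$, hence $(1+\ell)^q\le C\Lambda^q(1+e^{\alpha t(\ell-\Lambda)})$. Inserting this into \eqref{GN} yields
\begin{equation}\label{emb}
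\|f\|_{C^k}^2\le C_{k,\alpha}\Lambda^{k+m/2}\big(\|f\|_0^2+e^{-\alpha t\Lambda}\|f\|_\alpha^2\big).
\end{equation}
In particular $\|f\|_\infty\le C_\alpha\|f\|_\alpha$, or equivalently $\sup_x\sum_js_j^\alpha\varphi_j(x)^2\le C_\alpha^2$. For $u\in E_\Lambda$ and $v\perp E_\Lambda$, \eqref{emb} also gives
\begin{equation}\label{sup}
\|u\|_\infty^2\le C\Lambda^{m/2}\|u\|_0^2,\qquad\|v\|_\infty^2\le C\Lambda^{m/2}e^{-\alpha t\Lambda}\|v\|_\alpha^2 .
\end{equation}

We call $\nu$ \emph{regular} if $b^{-1}\mu\le\nu\le b\mu$ for some $b\ge1$, and \emph{nonsingular} if its absolutely continuous part is not zero. Theorem 1 of \cite{BuM} states that, for every measurable $S$ with $\mu(S)>0$, there is $C$ such that $\|u\|_0\le Ce^{C\sqrt\Lambda}\|u\|_{L^1(S)}$ for all $\Lambda>0$ and $u\in E_\Lambda$. A nonsingular $\nu$ dominates a positive multiple of $\mu$ on some such $S$, so
\begin{equation}\label{spec}
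Q_\nu(\Lambda):=\sup_{0\ne u\in E_\Lambda}\frac{\|u\|_0^2}{\|u\|_{L^2(\nu)}^2}\le Ce^{C\sqrt\Lambda}.
\end{equation}
Constant functions show that $Q_\nu\ge1$. With $v=f-\Pi_\Lambda f$ we have $\|f\|_0^2\le2Q_\nu(\Lambda)(\|f\|_{L^2(\nu)}^2+\|v\|_\infty^2)+\|v\|_\infty^2$. By \eqref{sup}, therefore,
\begin{equation}\label{obs}
\|f\|_0^2\le CQ_\nu(\Lambda)\big(\|f\|_{L^2(\nu)}^2+\Lambda^{m/2}e^{-\alpha t\Lambda}\|f\|_\alpha^2\big)\qquad(\alpha>0,\ \Lambda\ge1).
\end{equation}
Letting $\Lambda\to\infty$ shows that an element of $\HH^\alpha$ is determined by its values $\nu$-almost everywhere.

On $\HH$ define $T_\nu=\int H_x\otimes H_x\,d\nu(x)$, so that $\langle T_\nu f,f\rangle=\|f\|_{L^2(\nu)}^2$. Put $T=T_\mu$ and $T_\delta=\frac1n\sum_iH_{x_i}\otimes H_{x_i}$. Then $T\varphi_j=s_j\varphi_j$ and $\mathrm{tr}\,T_\delta\le\kappa^2$. Also $\|f\|_\alpha^2=\langle T^{1-\alpha}f,f\rangle$ for $f\in\HH$ and $0\le\alpha\le1$.

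A \emph{filter of qualification $\xi>0$} is a family of Borel functions $g_\lambda\ge0$ on $[0,\kappa^2]$ such that
\[
\lambda g_\lambda(s)\le1,\qquad sg_\lambda(s)\le1,\qquad(1-sg_\lambda(s))\,s^\xi\le\lambda^\xi .
\]
Such a filter also has every smaller qualification. The associated spectral algorithm is
\begin{equation}\label{alg}
f_{D,\lambda}=\sum_{i=1}^ny_iw_i,\qquad w_i=\frac1n\,g_\lambda(T_\delta)H_{x_i}.
\end{equation}
We call the filter \emph{truncated} if $g_\lambda=0$ on $[0,\lambda)$. Spectral cut-off is truncated, and so is the Pinsker filter $g_\lambda(s)=s^{-1}(1-(\lambda/s)^\xi)_+$. Multiplying any filter by $\mathbf 1_{\{s\ge\lambda\}}$ gives a truncated filter of the same qualification.

We use Bernstein's inequality in the following form \cite{PS}. Let $\zeta_i$ be independent centered vectors in a separable Hilbert space, with $\sum_i\E\|\zeta_i\|^p\le\frac12p!\,V_0L_0^{p-2}$ for all integers $p\ge2$. Then, with probability at least $1-2e^{-\tau}$,
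\begin{equation}\label{bern}
\Big\|\sum_i\zeta_i\Big\|\le\sqrt{2V_0\tau}+2L_0\tau .
\end{equation}

\section{Main Results}\label{s3}

We keep the moment and source conditions of \cite{XS}.

\begin{assumption}\label{A1}
There are $0<\sigma\le L$ such that $\E[|y-f^*(x)|^p\mid x]\le\frac12p!\,\sigma^2L^{p-2}$ almost surely, for all integers $p\ge2$.
\end{assumption}

The normalization $L\ge\sigma$ can be arranged by enlarging $L$. It ensures that $N(0,\sigma^2)$ noise is admissible.

\begin{assumption}\label{A2}
For some $0<\beta\le1$ and $R>0$, we have $f^*\in\HH^\beta$ and $\|f^*\|_\beta\le R$.
\end{assumption}

The space $\HH^\beta$ depends only on $\beta t$, so smoother targets are covered by using a larger $t$.

Fix $0\le\gamma<\beta$ and put $\theta=1-\gamma/\beta$ and $\Lambda_n=(\log n)/(\beta t)$. Let $\mathcal P$ be the set of distributions with marginal $\nu$ that satisfy Assumptions \ref{A1} and \ref{A2}. The minimax risk is
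\[
\RR_n(\gamma)=\inf_{\hat f}\sup_{P\in\mathcal P}\E\|\hat f-f^*\|_\gamma^2 .
\]
Constants may depend on $\M$, $\nu$ and the fixed parameters, but not on $n$, $\tau$ or $P\in\mathcal P$. For a random error $\mathcal E$, the notation $\mathcal E\preceq r_n$ means that there are $C$ and $n_0$ such that, for all $n\ge n_0$, $P\in\mathcal P$ and $\tau\ge1$,
\[
\E\,\mathcal E\le Cr_n\qquad\text{and}\qquad P^n(\mathcal E>C\tau^2r_n)\le2e^{-\tau}+e^{-\sqrt n}.
\]

The rate is governed by a weighted effective dimension. Define
\begin{equation}\label{dn}
\NN_\gamma(\lambda)=\sum_{s_j\ge\lambda}\Big(\frac\lambda{s_j}\Big)^\gamma,\qquad
\lambda_n=\max\{\lambda\in(0,1]:\NN_\gamma(\lambda)\ge n\lambda^\beta\},\qquad d_n=n\lambda_n^\beta .
\end{equation}
The function $G(\lambda)=\lambda^{-\beta}\NN_\gamma(\lambda)=\lambda^{\gamma-\beta}\sum_{s_j\ge\lambda}s_j^{-\gamma}$ is decreasing and left-continuous on $(0,1]$, and $G(\lambda)\ge\lambda^{\gamma-\beta}$. Hence the maximum exists, $\lambda_n\to0$, and
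\begin{equation}\label{G}
\lambda_n\ge n^{-1/(\beta-\gamma)},\qquad\qquad\lambda_n\ge\lambda\iff n\le G(\lambda).
\end{equation}

\begin{theorem}\label{T1}
Let $\nu$ be regular, and let the filter have qualification $(\beta-\gamma)/2$.
\begin{itemize}
\item[(a)] If the filter is truncated and $\lambda=4b\lambda_n$, then
\[
\|f_{D,\lambda}-f^*\|_\gamma^2\preceq(d_n/n)^\theta .
\]
\item[(b)] Let $\gamma>0$, and let $a=(m-1)/2$ or any other $a\ge0$ satisfying \eqref{window}. For $\lambda=((\log n)^a/n)^{1/\beta}$, with or without truncation,
\[
\|f_{D,\lambda}-f^*\|_\gamma^2\preceq\big((\log n)^a/n\big)^\theta .
\]
\item[(c)] For any filter of qualification $\beta/2$, for $\lambda=n^{-1/\beta}$ and for every integer $k\ge0$,
\[
\|f_{D,\lambda}-f^*\|_{C^k}^2\preceq\frac{(\log n)^{m/2+k}\log\log n}{n}.
\]
\end{itemize}
\end{theorem}

Part (b) improves \eqref{old} for every algorithm considered in \cite{XS}, under weaker conditions on $\nu$ and on the qualification. Parts (a) and (c) are optimal at every large sample size.

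\begin{theorem}\label{T2}
Let $\nu$ be regular and let $k\ge0$ be an integer. There is $c>0$ with the following property. For all large $n$ and every estimator $\hat f$, each of the inequalities
\[
\|\hat f-f^*\|_\gamma^2\ge c\Big(\frac{d_n}n\Big)^\theta,\qquad
\|\hat f-f^*\|_{C^k}^2\ge c\,\frac{(\log n)^{m/2+k}\log\log n}n
\]
holds with probability at least $c$ under some $P\in\mathcal P$. In particular, $\RR_n(\gamma)\asymp(d_n/n)^\theta$.
\end{theorem}

For $\gamma=0$, every $s_j\ge\lambda$ contributes equally to $\NN_\gamma(\lambda)$, and $d_n\asymp(\log n)^{m/2}$. For $\gamma>0$, the sum is weighted towards the eigenvalues nearest to $\lambda$. This has the following consequences.

\begin{theorem}\label{T3}
Let $\gamma>0$.
\begin{itemize}
\item[(a)] On every $\M$, $e^{-C\sqrt{\log n}}\le d_n\le C(\log n)^{(m-1)/2}$ for large $n$.
\item[(b)] On every $\M$,
\[
\sum_{i=1}^n\frac{d_i}i=\frac\beta\gamma\,c_\M\Lambda_n^{m/2}+O\big((\log n)^{(m-1)/2}\big).
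\]
\item[(c)] On every flat torus with $m\ge5$, $d_n\asymp(\log n)^{m/2-1}$.
\item[(d)] On the unit sphere $S^m$ there is $c>0$ such that each of the inequalities $d_n\ge c(\log n)^{(m-1)/2}$ and $d_n\le e^{-c\sqrt{\log n}}$ holds for infinitely many $n$.
\end{itemize}
\end{theorem}

By (b), the logarithmic mean of $d_n$ always has order $(\log n)^{m/2-1}$. So no manifold admits the rate $o(((\log n)^{m/2-1}/n)^\theta)$. By (d), the exponent $(m-1)/2$ is the best one valid for all manifolds. On the tori in (c), Theorem \ref{T1}(b) applies with $a=m/2-1$, so untruncated algorithms such as ridge regression are optimal there. We do not claim this for every manifold.

For uniform inputs we can also control the leading constant.

\begin{theorem}\label{T4}
Let $\nu=\mu$.
\begin{itemize}
\item[(a)] For a suitable $\lambda$, the Pinsker filter with $\xi=(\beta-\gamma)/2$ satisfies
\[
\sup_{P\in\mathcal P}\E\|f_{D,\lambda}-f^*\|_\gamma^2\le(\tfrac54+o(1))\,\RR_n(\gamma).
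\]
\item[(b)] We have $\RR_n(0)=(1+o(1))\,\sigma^2c_\M\Lambda_n^{m/2}/n$. Every filter of qualification $\beta/2$ attains this with $\lambda=n^{-1/\beta}$.
\end{itemize}
\end{theorem}

In the last theorem the inputs may be confined to an arbitrarily small set of positive volume. The error is still measured on all of $\M$.

\begin{theorem}\label{T5}
Let $\nu$ be nonsingular. Take any filter of qualification $\beta/2$ and $\lambda=n^{-1/\beta}$.
\begin{itemize}
\item[(a)] We have $\|f_{D,\lambda}-f^*\|_\gamma^2\preceq e^{C\sqrt{\log n}}n^{-\theta}$, and $\RR_n(\gamma)\ge e^{-C\sqrt{\log n}}n^{-\theta}$ for large $n$.
\item[(b)] For each $\varepsilon\in(0,1)$ and large $n$,
\[
\frac{Q_\nu((1-\varepsilon)\Lambda_n)}n\lesssim\RR_n(0)\le\sup_{P\in\mathcal P}\E\|f_{D,\lambda}-f^*\|_0^2\lesssim(\log n)^{m/2}\,\frac{Q_\nu((1+\varepsilon)\Lambda_n)}n .
\]
\item[(c)] If $\operatorname{supp}\nu\ne\M$, there is $c>0$ such that $\RR_n(\gamma)\ge e^{c\sqrt{\log n}}n^{-\theta}$. This holds for all large $n$ when $\gamma=0$, and for infinitely many $n$ when $\gamma>0$.
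\end{itemize}
\end{theorem}

\section{Upper Bounds Analysis}\label{s4}

Throughout this section $\nu$ is nonsingular and $n$ is large. We condition on the inputs and write
\[
f_{D,\lambda}-f^*=(\bar f-f^*)+Z,\qquad\bar f=\sum_if^*(x_i)w_i,\qquad Z=\sum_i(y_i-f^*(x_i))w_i .
\]
We call $\bar f-f^*$ the approximation error and $Z$ the estimation error.

Fix $A\ge1$ and $B\ge20A/(\beta-\gamma)$. We consider $\lambda\in[n^{-A},1]$ and set
\[
\eta=n^{-B},\qquad J=\#\{j:s_j\ge\sqrt\eta\}\le C(\log n)^{m/2}.
\]
These choices and \eqref{alg} give
\begin{equation}\label{small}
\sqrt\eta\le n^{-10},\qquad\eta\le\frac\lambda n,\qquad\frac{\eta^{(\beta-\gamma)/4}}{\lambda^2}\le\frac\lambda{n^2},\qquad\|w_i\|_1\le\frac\kappa{n\lambda}.
\end{equation}
Let $\hat s_1\ge\hat s_2\ge\cdots$ be the eigenvalues of $T_\delta$. Both errors are controlled through the following comparison.

\begin{lemma}\label{L1}
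There are numbers $K=K_n\in[1+1/n,\,e^{C\sqrt{\log n}}]$ and events $\Omega_n$, depending only on the inputs and of probability at least $1-e^{-\sqrt n}$, on which
\begin{gather}
T_\nu\le2(T_\delta+\eta),\qquad T_\delta+\eta\le C(\log n)^{m/2}(T+\eta),\label{c1}\\
K^{-1}(T+\eta)^p\le(T_\delta+\eta)^p\le K(T+\eta)^p\qquad(0\le p\le1),\label{c2}\\
s_j/K\le\hat s_j\le\hat s_j+\eta\le Ks_j\quad(j\le J),\qquad\hat s_j+\eta\le2K\sqrt\eta\quad(j>J).\label{c3}
\end{gather}
If $\nu$ is regular, one can take $K_n\to b$.
\end{lemma}

\begin{proof}
Apply \eqref{emb} and \eqref{obs} with $k=0$, $\alpha=1$ and $\Lambda=t^{-1}\log(1/\eta)$. The first gives $T_\nu+\eta\le C(\log n)^{m/2}(T+\eta)$. Together with the second and \eqref{spec}, we get
\[
K_0^{-1}(T+\eta)\le T_\nu+\eta\le K_0(T+\eta),\qquad K_0=e^{C\sqrt{\log n}} .
\]
For regular $\nu$ this holds with $K_0=b$.

Put $z_x=(T_\nu+\eta)^{-1/2}H_x$ and $\alpha=1/(20B)$. Since $s/(s+\eta)\le(s/\eta)^\alpha$,
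\[
\|z_x\|_1^2\le K_0\sum_j\frac{s_j\varphi_j(x)^2}{s_j+\eta}\le K_0C_\alpha^2\eta^{-\alpha}\le n^{1/10}.
\]
Apply \eqref{bern} with $\tau=\sqrt n+1$ to the Hilbert--Schmidt operators $z_{x_i}\otimes z_{x_i}$, after centering. With probability at least $1-e^{-\sqrt n}$,
\[
\|(T_\nu+\eta)^{-1/2}(T_\delta-T_\nu)(T_\nu+\eta)^{-1/2}\|\le Cn^{1/10-1/4}\le n^{-1/10}.
\]
Let $\Omega_n$ be this event. On it, $T_\delta+\eta$ lies between $(1\pm n^{-1/10})(T_\nu+\eta)$. This proves \eqref{c1}. It also proves \eqref{c2} for $p=1$, with the constant $K_1=K_0/(1-n^{-1/10})$. The L\"owner--Heinz inequality extends \eqref{c2} to $p\in[0,1]$.

By the min-max principle, $K_1^{-1}(s_j+\eta)\le\hat s_j+\eta\le K_1(s_j+\eta)$. For $j\le J$ we have $\eta\le n^{-10}s_j$. As $K_1\le n$, \eqref{c3} follows with $K=(1+1/n)K_1$.
\end{proof}

\subsection{Bounding approximation error}

\begin{lemma}\label{L2}
If the filter has qualification $(\beta-\gamma)/2$, then on $\Omega_n$
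\[
\|\bar f-f^*\|_\gamma^2\le K^5R^2\lambda^{\beta-\gamma}+C\lambda/n .
\]
\end{lemma}

\begin{proof}
Let $f_0$ be the projection of $f^*$ onto $\mathrm{span}\{\varphi_1,\dots,\varphi_J\}$, and let $f_1=f^*-f_0$. With $h_\lambda(s)=1-sg_\lambda(s)$,
\[
\bar f-f^*=-h_\lambda(T_\delta)f_0+\Big(\sum_if_1(x_i)w_i-f_1\Big).
\]
We have $\|f_1\|_\gamma^2\le R^2\eta^{(\beta-\gamma)/2}$ and $\|f_1\|_\infty^2\le C\|f_1\|_{\beta/2}^2\le C\eta^{\beta/4}$. By \eqref{small}, the term in parentheses has squared norm at most $C\lambda/n^2$, both in $\HH^\gamma$ and in the supremum norm.

Next, $0\le h_\lambda(s)\le\min\{1,\lambda/s\}^{(\beta-\gamma)/2}$, so $h_\lambda(s)^2(s+\eta)^{\beta-\gamma}\le(\lambda+\eta)^{\beta-\gamma}$. Two applications of \eqref{c2} give
\begin{align*}
\|h_\lambda(T_\delta)f_0\|_\gamma^2
&\le K\big\langle(T_\delta+\eta)^{1-\gamma}h_\lambda(T_\delta)^2f_0,f_0\big\rangle
\le K(\lambda+\eta)^{\beta-\gamma}\big\langle(T_\delta+\eta)^{1-\beta}f_0,f_0\big\rangle\\
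&\le K^2(\lambda+\eta)^{\beta-\gamma}\big\langle(T+\eta)^{1-\beta}f_0,f_0\big\rangle\le K^4R^2\lambda^{\beta-\gamma}.
\end{align*}
The last step uses $\lambda+\eta\le K\lambda$, and $s_j+\eta\le Ks_j$ for $j\le J$. We conclude with $(x+y)^2\le(1+1/n)x^2+(1+n)y^2$.
\end{proof}

\subsection{Bounding estimation error}

Let $\psi$ be a nondecreasing function with $sg_\lambda(s)\le\psi(s/\lambda)$, and put
\[
\VV_\gamma(\lambda)=\sum_js_j^{-\gamma}\psi(s_j/\lambda)^2 .
\]
For truncated filters we may take $\psi(u)=\mathbf 1_{\{u\ge1\}}$. For every filter we may take $\psi(u)=\min\{1,u\}$. With the latter choice, $\lambda=e^{-t\Lambda}$ and $\Lambda\ge1$, the inequality $2-\gamma\ge\gamma$ and \eqref{local} give
\begin{equation}\label{V}
\begin{aligned}
\VV_\gamma(\lambda)&\le\lambda^{-\gamma}\sum_je^{-\gamma t|\ell_j-\Lambda|}\le C\lambda^{-\gamma}\Lambda^a\qquad(\gamma>0),\\
\VV_0(\lambda)&\le N(\Lambda)+C\Lambda^{(m-1)/2}.
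\end{aligned}
\end{equation}

\begin{lemma}\label{L3}
On $\Omega_n$ we have $\sum_i\|w_i\|_\gamma^2\le K^3n^{-1}\VV_\gamma(\lambda/K)+C\lambda/n^2$.
\end{lemma}

\begin{proof}
Since $\sum_iw_i\otimes w_i=n^{-1}T_\delta g_\lambda(T_\delta)^2$, \eqref{c2} yields
\[
\sum_i\|w_i\|_\gamma^2\le\frac Kn\sum_j(\hat s_j+\eta)^{1-\gamma}\,\hat s_j\,g_\lambda(\hat s_j)^2 .
\]
By \eqref{c3}, a summand with $j\le J$ is at most $K^2s_j^{-\gamma}\psi(Ks_j/\lambda)^2$. The other summands add up to at most $(2K\sqrt\eta)^{1-\gamma}\lambda^{-2}\,\mathrm{tr}\,T_\delta$. By \eqref{small} and $K^2\le n$, their contribution is at most $C\lambda/n^2$.
\end{proof}

\begin{proposition}\label{P1}
Let the filter have qualification $(\beta-\gamma)/2$. For $\lambda\in[n^{-A},1]$,
\[
\E\|f_{D,\lambda}-f^*\|_\gamma^2\le U(\lambda):=K^5\Big(R^2\lambda^{\beta-\gamma}+\frac{\sigma^2}n\VV_\gamma(\lambda/K)\Big)+\frac{C\lambda}n ,
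\]
and $\|f_{D,\lambda}-f^*\|_\gamma^2\preceq U(\lambda)$.
\end{proposition}

\begin{proof}
Let $V=\sum_i\|w_i\|_\gamma^2$. Given the inputs, $Z$ is centered and $\E\|Z\|_\gamma^2\le\sigma^2V$. Moreover, \eqref{bern} applies with $V_0=\sigma^2V$ and $L_0=L\sqrt V$. Hence $\|Z\|_\gamma^2\le C\tau^2V$ with conditional probability at least $1-2e^{-\tau}$. Lemmas \ref{L2} and \ref{L3} now give both bounds on $\Omega_n$.

For arbitrary inputs, \eqref{small} bounds the conditional expectation of $\|f_{D,\lambda}-f^*\|_\beta^2$ by $C\lambda^{-2}$. Therefore
\begin{equation}\label{bad}
\E\big[\|f_{D,\lambda}-f^*\|_\beta^2\,\mathbf 1_{\Omega_n^c}\big]\le Cn^{2A}e^{-\sqrt n}\le\lambda/n .
\end{equation}
This covers the complement of $\Omega_n$, because $\|\cdot\|_\gamma\le\|\cdot\|_\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Since $\nu$ is regular, we may assume $K\le2b$.

(a) By \eqref{G}, Proposition \ref{P1} applies with $A=1/(\beta-\gamma)$. Since $\lambda/K\ge2\lambda_n$,
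\[
\VV_\gamma(\lambda/K)\le\sum_{s_j\ge2\lambda_n}s_j^{-\gamma}=(2\lambda_n)^{\beta-\gamma}G(2\lambda_n)<n(2\lambda_n)^{\beta-\gamma}.
\]
Thus $U(\lambda)\lesssim\lambda_n^{\beta-\gamma}=(d_n/n)^\theta$.

(b) By \eqref{V}, $U(\lambda)\lesssim\lambda^{\beta-\gamma}+\lambda^{-\gamma}(\log n)^a/n=2((\log n)^a/n)^\theta$.

(c) Take $A=1/\beta$ and $B=40/\beta^2$, and write $\Lambda=\Lambda_n$, so that $\lambda=e^{-t\Lambda}$. Consider the Hilbert norm $\|f\|_*^2=\|f\|_0^2+\lambda^{\beta/2}\|f\|_{\beta/2}^2$. Use Lemmas \ref{L2} and \ref{L3} and \eqref{V} with $\gamma=0$ and with $\gamma=\beta/2$. On $\Omega_n$ they give
\[
\|\bar f-f^*\|_*^2\lesssim1/n,\qquad\sum_i\|w_i\|_*^2\lesssim\Lambda^{m/2}/n .
\]
By \eqref{emb}, $\|\bar f-f^*\|_{C^k}^2\lesssim\Lambda^{k+m/2}/n$. By \eqref{emb} and \eqref{bern}, with conditional probability at least $1-e^{-\tau}$,
\begin{equation}\label{crude}
\|Z\|_{C^{k+1}}^2\lesssim\tau^2\Lambda^{k+1+m}/n .
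\end{equation}

Let $F$ be the functional that evaluates a partial derivative of order at most $k$ at some point. By \eqref{emb} with $\alpha=1$, \eqref{c2} and $\eta\le\lambda$,
\[
F(f)^2\lesssim\Lambda^{k+m/2}\langle(T+\lambda)f,f\rangle\lesssim\Lambda^{k+m/2}\langle(T_\delta+\lambda)f,f\rangle .
\]
So $F(f)=\langle z,(T_\delta+\lambda)^{1/2}f\rangle$ for some $z$ with $\|z\|_1^2\lesssim\Lambda^{k+m/2}$. The case $k=0$ shows that $H_{x_i}=(T_\delta+\lambda)^{1/2}z_i$ with $\|z_i\|_1^2\lesssim\Lambda^{m/2}$. Since $(s+\lambda)g_\lambda(s)\le2$,
\[
\sum_iF(w_i)^2=\frac1n\big\langle z,(T_\delta+\lambda)T_\delta g_\lambda(T_\delta)^2z\big\rangle\le\frac{2\|z\|_1^2}n,\qquad|F(w_i)|\le\frac{2\|z\|_1\|z_i\|_1}n .
\]

Take a grid of mesh $\Lambda^{-m}$ in each coordinate cube. This gives $M\lesssim\Lambda^{m^2}$ functionals $F$ with
\[
\|Z\|_{C^k}\le\max_F|F(Z)|+C\Lambda^{-m}\|Z\|_{C^{k+1}} .
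\]
Apply \eqref{bern} to each $F(Z)$ with $\tau'=\tau+\log(2M)\lesssim\tau\log\Lambda$. With conditional probability at least $1-e^{-\tau}$,
\[
\max_FF(Z)^2\lesssim\Lambda^{k+m/2}\Big(\frac{\tau'}n+\frac{\tau'^2\Lambda^{m/2}}{n^2}\Big)\lesssim\tau^2\,\frac{\Lambda^{k+m/2}\log\Lambda}n .
\]
By \eqref{crude}, the squared discretization term is $O(\tau^2\Lambda^k/n)$. This proves the tail bound. The bound in expectation follows by integrating the conditional tail bound on $\Omega_n$ and using \eqref{bad} with $\|\cdot\|_{C^k}\lesssim\|\cdot\|_\beta$.\qed

\subsection{Proof of the upper bounds in Theorem \ref{T5}}

By \eqref{V}, $\VV_\gamma(\lambda/K)\lesssim K\lambda^{-\gamma}(\log n)^{m/2}$. Hence $U(\lambda)\le e^{C\sqrt{\log n}}n^{-\theta}$, which is the upper bound in (a).

For (b) we first show that
\begin{equation}\label{pred}
\E\|f_{D,\lambda}-f^*\|_{L^2(\nu)}^2\lesssim(\log n)^{m/2}/n .
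\end{equation}
We repeat the proofs of Lemmas \ref{L2} and \ref{L3} with $\gamma=0$, using \eqref{c1} in place of \eqref{c2}. On $\Omega_n$, by the L\"owner--Heinz inequality,
\[
\|h_\lambda(T_\delta)f_0\|_{L^2(\nu)}^2\le2(\lambda+\eta)^\beta\big\langle(T_\delta+\eta)^{1-\beta}f_0,f_0\big\rangle\lesssim(\log n)^{m/2}/n .
\]
The terms containing $f_1$ were already bounded in the supremum norm. Also
\[
\sum_i\|w_i\|_{L^2(\nu)}^2\le\frac2n\sum_j(\hat s_j+\eta)\,\hat s_j\,g_\lambda(\hat s_j)^2\le\frac{4J}n+\frac{C\lambda}{n^2},
\]
because every summand is at most $2$ and those with $j>J$ are bounded as before. Together with \eqref{bad}, this proves \eqref{pred}.

Now apply \eqref{obs} to $f_{D,\lambda}-f^*$ with $\alpha=\beta/2$ and $\Lambda=(1+\varepsilon)\Lambda_n$. By (a) with $\gamma=\beta/2$, the second term in the parentheses has expectation at most $e^{C\sqrt{\log n}}n^{-1-\varepsilon/2}\le1/n$. The first is bounded by \eqref{pred}.\qed

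\section{Lower Bound Analysis}\label{s5}

For $\|f\|_\beta\le R$, let $P_f\in\mathcal P$ have regression function $f$ and independent $N(0,\sigma^2)$ noise. Then
\[
D_{KL}(P_f^n\,\|\,P_{f'}^n)=\frac n{2\sigma^2}\|f-f'\|_{L^2(\nu)}^2 .
\]
We use two standard testing bounds \cite[Theorems 2.2 and 2.5]{Tsy}. The two-point bound, applied to $f$ and $0$, gives
\begin{equation}\label{two}
\|f\|_\beta\le R,\quad n\|f\|_{L^2(\nu)}^2\le C_0\quad\Longrightarrow\quad\RR_n(\gamma)\ge c(C_0)\|f\|_\gamma^2 .
\end{equation}
Fano's bound concerns $M$ hypotheses at mutual distance at least $2r$, with pairwise divergences at most $\frac1{16}\log M$. For large $M$, every estimator errs by at least $r$ with probability at least $1/2$ under one of them.

Let $\mathfrak m(\rho,\varsigma)$ be the minimax quadratic risk for estimating a mean in $[-\rho,\rho]$ from one Gaussian observation of variance $\varsigma$. It equals the Bayes risk of a least favorable prior on $[-\rho,\rho]$, and by \cite{DLM},
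\begin{equation}\label{dlm}
\mathfrak m(\rho,\varsigma)\ge\frac45\,\frac{\rho^2\varsigma}{\rho^2+\varsigma},\qquad\frac{\mathfrak m(\rho,\varsigma)}\varsigma\to1\quad\text{as }\frac{\rho^2}\varsigma\to\infty .
\end{equation}

\begin{lemma}\label{L4}
Let $\rho_1,\dots,\rho_q\ge0$ satisfy $\sum_js_j^{-\beta}\rho_j^2\le R^2$, where $s_q\ge n^{-A}$. There is a prior on the box $\{\sum_{j\le q}c_j\varphi_j:|c_j|\le\rho_j\}$ whose Bayes risk for the loss $\|\cdot\|_\gamma^2$ is at least
\[
(1-e^{-\sqrt n})\sum_{j\le q}s_j^{-\gamma}\,\mathfrak m\Big(\rho_j,\frac{\sigma^2}{K^2n}\Big).
\]
\end{lemma}

\begin{proof}
Let $\varsigma=\sigma^2/(K^2n)$ and take the product of the least favorable priors. Fix inputs in $\Omega_n$, and let $X=(\varphi_j(x_i))$ be the $n\times q$ design matrix. Since $q\le J$, \eqref{c2} gives $X^\top X\le K^2nI$.

Given $z\sim N(c,\varsigma I_q)$, add to $Xz$ an independent $N(0,\sigma^2I-\varsigma XX^\top)$ vector. The result has law $N(Xc,\sigma^2I)$, which is the law of the outputs. So the conditional Bayes risk is at least the Bayes risk based on $z$, namely $\sum_js_j^{-\gamma}\mathfrak m(\rho_j,\varsigma)$. The inputs are independent of $c$, so it remains to integrate over $\Omega_n$.
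\end{proof}

We also need localized functions. Fix a coordinate cube and $0\ne\chi\in C_c^\infty((0,1)^m)$. For small $h$, the cube carries $M\asymp h^{-m}$ translates $v_1,\dots,v_M$ of $h^{-m/2}\chi(\cdot/h)$ with disjoint supports. By scaling, for $i\ne i'$, integers $q\ge0$ and all $v\in\mathrm{span}\{v_i\}$,
\begin{equation}\label{bump}
\|v_i\|_0\asymp1,\qquad\|v_i-v_{i'}\|_{C^k}\gtrsim h^{-k-m/2},\qquad\|v\|_{W^q}\le C_qh^{-q}\|v\|_0 .
\end{equation}

\subsection{Proof of Theorem \ref{T2}}

For $s_j\ge\lambda_n$ put $\rho_j^2=R^2/G(\lambda_n)$, which is at most $R^2/n$. Then
\[
\sum_js_j^{-\gamma}\rho_j^2=R^2\lambda_n^{\beta-\gamma},\qquad\sum_js_j^{-\beta}\rho_j^2\le\lambda_n^{\gamma-\beta}\sum_js_j^{-\gamma}\rho_j^2=R^2 .
\]
Since $K\le2b$, \eqref{dlm} gives $\mathfrak m(\rho_j,\sigma^2/(K^2n))\gtrsim\rho_j^2$. By Lemma \ref{L4}, the Bayes risk is at least $c_0\lambda_n^{\beta-\gamma}$ for some $c_0>0$. Projecting an estimator onto the box does not increase its loss, and makes the loss at most $4R^2\lambda_n^{\beta-\gamma}$. Hence, for some target in the box, the loss exceeds $\frac12c_0\lambda_n^{\beta-\gamma}$ with probability at least $c_0/(8R^2)$. This proves the first inequality.

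For the second, let $\Lambda=\Lambda_n/2$ and $h=C_1/\sqrt\Lambda$. With $q=k+m$, \eqref{bump} gives $\|v_i-\Pi_\Lambda v_i\|_0\le\Lambda^{-q/2}\|v_i\|_{W^q}\le CC_1^{-q}$. By \eqref{GN},
\[
\|v_i-\Pi_\Lambda v_i\|_{C^k}\le CC_1^{-m/2}h^{-k-m/2}.
\]
If the constant $C_1$ is large, the functions $\Pi_\Lambda v_i$ are therefore at mutual $C^k$ distance at least $ch^{-k-m/2}$.

Put $f_i=\varepsilon\sqrt{(\log M)/n}\;\Pi_\Lambda v_i$. Then $\|f_i\|_\beta^2\lesssim n^{-1/2}\log M\to0$, and the pairwise divergences are at most $Cb\varepsilon^2\log M$. The squared $C^k$ distances are at least $c\varepsilon^2\Lambda^{k+m/2}(\log M)/n$, and $\log M\asymp\log\log n$. Fano's bound with a small fixed $\varepsilon$ completes the proof.\qed

\subsection{Proofs of Theorems \ref{T3} and \ref{T4}}

\begin{proof}[Proof of Theorem \ref{T3}]
Write $\lambda_n=e^{-t\Lambda_n'}$. By \eqref{G}, $\Lambda_n'\le C\log n$ and
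\begin{equation}\label{sand}
\tfrac12\NN_\gamma(2\lambda_n)\le d_n\le\NN_\gamma(\lambda_n).
\end{equation}

(a) There is an eigenvalue in $[\Lambda-C\sqrt\Lambda,\Lambda]$. Together with \eqref{local}, this gives $e^{-C\sqrt\Lambda}\le\NN_\gamma(e^{-t\Lambda})\le C\Lambda^{(m-1)/2}$ for $\Lambda\ge1$. Now use \eqref{sand}. As a by-product,
\[
\Lambda_n'=\Lambda_n-\frac{\log d_n}{\beta t}=\Lambda_n+O(\sqrt{\log n}).
\]

(b) By \eqref{G}, exactly $\min\{n,\lfloor G(\lambda)\rfloor\}$ indices $i\le n$ satisfy $\lambda_i\ge\lambda$. Hence
\begin{align*}
\sum_{i\le n}\frac{d_i}i=\sum_{i\le n}\lambda_i^\beta
&=\int_0^1\beta\lambda^{\beta-1}\min\{n,\lfloor G(\lambda)\rfloor\}\,d\lambda
=d_n+\beta\int_{\lambda_n}^1\NN_\gamma(\lambda)\frac{d\lambda}\lambda+O(1)\\
&=d_n+\frac\beta\gamma\big(N(\Lambda_n')-\NN_\gamma(\lambda_n)\big)+O(1).
\end{align*}
The claim follows from \eqref{weyl} and the estimates in (a).

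(c) On a flat torus, $N(\Lambda)$ counts lattice points in an ellipsoid. For $m\ge5$, G\"otze's theorem \cite{Got} gives $N(\Lambda)=c_\M\Lambda^{m/2}+O(\Lambda^{m/2-1})$. So \eqref{window} holds with $a=m/2-1$, and $N(\Lambda)-N(\Lambda-C)\gtrsim\Lambda^{m/2-1}$ for a large constant $C$. Thus $\NN_\gamma(e^{-t\Lambda})\asymp\Lambda^{m/2-1}$, and \eqref{sand} applies.

(d) The distinct eigenvalues of $S^m$ are $q(q+m-1)$, with multiplicities of order $q^{m-1}$. Put $z_q=e^{-tq(q+m-1)}$. For $n=\lfloor G(z_q)\rfloor$ we have $\lambda_n\ge z_q$, so $d_n\ge\frac12\NN_\gamma(z_q)\gtrsim q^{m-1}$.

Next let $\lambda=\sqrt{z_qz_{q+1}}\le e^{-tq}z_q$ and $n=\lfloor G(\lambda)\rfloor+1$. Then $\lambda_n<\lambda$, so $d_n\le2\NN_\gamma(\lambda)\lesssim q^me^{-\gamma tq}$. In both cases $n\to\infty$ with $q$, and $\log n\le Cq^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Here $K\to1$.

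(a) We use Pinsker's choice of weights \cite{Pin}. Put $\varsigma=\sigma^2/n$ and $\rho_j^2=\varsigma((s_j/\lambda_*)^\xi-1)_+$, where $\lambda_*\in(0,1)$ solves $\sum_js_j^{-\beta}\rho_j^2=R^2$. Then $\lambda_*\to0$, and the term $j=1$ shows that $\lambda_*\ge n^{-A}$ for a fixed $A$. Let
\[
p_j=\frac{\rho_j^2}{\rho_j^2+\varsigma}=\big(1-(\lambda_*/s_j)^\xi\big)_+ .
\]
Since $\varsigma p_j(1-p_j)=\rho_j^2(\lambda_*/s_j)^{\beta-\gamma}$, we obtain
\[
\Psi:=\varsigma\sum_js_j^{-\gamma}p_j=R^2\lambda_*^{\beta-\gamma}+\varsigma\sum_js_j^{-\gamma}p_j^2 .
\]
Lemma \ref{L4} and \eqref{dlm} give $\RR_n(\gamma)\ge(\frac45-o(1))\Psi$. Proposition \ref{P1}, with $\psi(u)=(1-u^{-\xi})_+$ and $\lambda=K\lambda_*$, gives $U(\lambda)\le(1+o(1))\Psi$.

(b) By \eqref{V} and \eqref{weyl}, $U(n^{-1/\beta})\le(1+o(1))\sigma^2c_\M\Lambda_n^{m/2}/n$. Conversely, take $\rho_j^2=(\log n)/n$ for $\ell_j\le(1-\varepsilon)\Lambda_n$. Then $\sum_js_j^{-\beta}\rho_j^2\to0$. Lemma \ref{L4} and \eqref{dlm} give $\RR_n(0)\ge(1-o(1))\sigma^2N((1-\varepsilon)\Lambda_n)/n$. Let $\varepsilon\to0$.
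\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{T5}}

It is known that \eqref{spec} is sharp when an open set is not observed \cite{JL}. We need the stronger fact that a positive proportion of the directions in $E_\Lambda$ are almost invisible. The proof uses the wave equation method of \cite{CGT}.

\begin{lemma}\label{L5}
If $\operatorname{supp}\nu\ne\M$, there is $c>0$ such that, for large $\Lambda$, the inequality $\|u\|_{L^2(\nu)}\le e^{-c\sqrt\Lambda}\|u\|_0$ holds on a subspace of $E_\Lambda$ of dimension at least $c\Lambda^{m/2}$.
\end{lemma}

\begin{proof}
Choose the cube in \eqref{bump} at distance at least $r_0>0$ from $\operatorname{supp}\nu$. Let $\omega_0=\sqrt\Lambda/2$, and let $\Phi$ be the convolution of $\mathbf 1_{[-\omega_0,\omega_0]}$ with the $N(0,\omega_0)$ density. Then
\[
\Phi(\omega)=\frac1\pi\int_{\mathbb R}\frac{\sin\omega_0r}r\,e^{-\omega_0r^2/2}\cos(r\omega)\,dr .
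\]
For large $\Lambda$ we have $\Phi\ge\frac12$ on $[0,\omega_0/2]$ and $0\le\Phi\le e^{-\omega_0/2}$ on $[\sqrt\Lambda,\infty)$.

Take $h=C_2/\omega_0$. For $v\in\mathrm{span}\{v_i\}$, set $u=\Pi_\Lambda\Phi(\sqrt\Delta)v$. If the constant $C_2$ is large, \eqref{bump} gives
\[
\|v-\Pi_{\omega_0^2/4}v\|_0\le\frac2{\omega_0}\|v\|_{W^1}\le\frac12\|v\|_0 .
\]
Hence $\|u\|_0\ge\frac14\|v\|_0$, and the functions $u$ form a space of dimension $M\asymp\Lambda^{m/2}$.

By finite propagation speed, $\cos(r\sqrt\Delta)v$ vanishes on $\operatorname{supp}\nu$ for $|r|<r_0$. For every $r$, its supremum norm is at most $C\|v\|_{W^m}$. So $|\Phi(\sqrt\Delta)v|\le Ce^{-\omega_0r_0^2/2}\|v\|_{W^m}$ on $\operatorname{supp}\nu$. Also $\|\Phi(\sqrt\Delta)v-u\|_\infty\le Ce^{-\omega_0/2}\|v\|_{W^m}$. Since $\|v\|_{W^m}\le C\omega_0^m\|u\|_0$, the lemma follows.
\end{proof}

We now prove the three lower bounds, each by means of \eqref{two}.

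(a) Choose $j$ with $\Lambda_n+\sqrt{\Lambda_n}\le\ell_j\le\Lambda_n+C\sqrt{\Lambda_n}$, and let $f=Rs_j^{\beta/2}\varphi_j$. Then $\|f\|_\beta=R$, and $n\|f\|_\infty^2\to0$ by \eqref{sup}. Moreover, $\|f\|_\gamma^2=R^2s_j^{\beta-\gamma}\ge e^{-C\sqrt{\log n}}n^{-\theta}$.

(b) Let $\Lambda=(1-\varepsilon)\Lambda_n$. Take $f\in E_\Lambda$ attaining the supremum in \eqref{spec}, normalized by $\|f\|_{L^2(\nu)}^2=1/n$. Then $\|f\|_0^2=Q_\nu(\Lambda)/n$ and $\|f\|_\beta^2\le n^{-\varepsilon}Q_\nu(\Lambda)\to0$.

(c) For $\gamma=0$, combine (b) with Lemma \ref{L5}. For $\gamma>0$ we need an almost invisible function with a large coefficient at its highest frequency. We find one from a Gram determinant, as is done for leading coefficients of orthogonal polynomials.

Let $\Sigma_\Lambda$ be the Gram matrix of $\varphi_1,\dots,\varphi_{N(\Lambda)}$ in $L^2(\nu)$. By \eqref{sup}, its eigenvalues are at most $C\Lambda^{m/2}$. By Lemma \ref{L5}, at least $c\Lambda^{m/2}$ of them are at most $e^{-2c\sqrt\Lambda}$. Thus, for some $c_1>0$ and all large $\Lambda$,
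\begin{equation}\label{det}
\log\det\Sigma_\Lambda\le-2c_1N(\Lambda)\sqrt\Lambda .
\end{equation}
On the other hand, $\det\Sigma_\Lambda=\prod_{j\le N(\Lambda)}\|u_j\|_{L^2(\nu)}^2$. Here $u_j\in\varphi_j+\mathrm{span}\{\varphi_1,\dots,\varphi_{j-1}\}$ is obtained by Gram--Schmidt orthogonalization in $L^2(\nu)$, and every factor is positive by \eqref{spec}. If $\|u_j\|_{L^2(\nu)}^2>e^{-c_1\sqrt{\ell_j}}$ for all large $j$, then $\log\det\Sigma_\Lambda\ge-C-c_1N(\Lambda)\sqrt\Lambda$. This contradicts \eqref{det}. Hence
\[
\|u_j\|_{L^2(\nu)}^2\le e^{-c_1\sqrt{\ell_j}}\qquad\text{for infinitely many }j .
\]

For such $j$, put
\[
f=Rs_j^{(\beta-\gamma)/2}\frac{u_j}{\|u_j\|_\gamma},\qquad n=\big\lceil s_j^{-\beta}e^{c_1\sqrt{\ell_j}}\big\rceil .
\]
We have $\|u_j\|_\beta^2\le s_j^{\gamma-\beta}\|u_j\|_\gamma^2$ and $\|u_j\|_\gamma^2\ge s_j^{-\gamma}$. Therefore $\|f\|_\beta\le R$ and $n\|f\|_{L^2(\nu)}^2\le2R^2$. By \eqref{two},
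\[
\RR_n(\gamma)\gtrsim s_j^{\beta-\gamma}\ge e^{c_1\theta\sqrt{\ell_j}}\,n^{-\theta}.
\]
Since $\log n\le C\ell_j$, this completes the proof of Theorem \ref{T5}.\qed

\end{document}
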